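# Reservoir Sampling for Determinantal Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank approximations let a determinantal point process (DPP) be sampled from a large base set. Their memory use still grows with the number of items $N$, and their error depends on the spectrum of the kernel. We show that neither dependence is needed to draw a sample. For every positive semidefinite kernel of rank at least $k$, we give an algorithm that reads the items once, in any fixed order, never holds more than $O(k\log(k/\epsilon))$ of them, and returns one set whose law is within total variation distance $\epsilon$ of the $k$DPP. The kernel is evaluated only between items that are held at the same time, and each update takes expected amortized $\mathrm{poly}(k,\log(1/\epsilon))$ real operations. The same bound on the number of items holds for DPPs of expected size at most $k$, and for homogeneous strongly Rayleigh distributions given by a suitable weight oracle. It is within a logarithmic factor of the size of the output. We also prove that $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ items are necessary for every $k\ge2$. Thus, unlike classical reservoir sampling, the procedure cannot be made exact with a fixed capacity.

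## 1 Introduction

A $k$DPP draws a $k$-element subset $A$ of a base set $\{1,\dots,N\}$ with probability proportional to $\det(L_A)$, where $L$ is a positive semidefinite similarity kernel. Such samples tend to be diverse, which makes them useful as summaries. Affandi et al. (2013) considered base sets too large for $L$ to be stored, such as the frames of a long recording. They replaced $L$ by its Nyström approximation from $l$ landmark items and bounded the resulting change in probabilities. Their sampler needs $O(Nl)$ memory, and their bounds require the approximation error to be small compared with the relevant eigenvalues of $L$.

This raises a more basic question. A recording arrives one frame at a time, and only $k$ frames will be selected. Could we keep a small set of landmarks, discard every other frame for good, and still sample from the correct distribution?

For $k=1$ this is weighted reservoir sampling, and one stored item suffices (Chao, 1982; Vitter, 1985). For larger $k$ the target depends on the similarity between every pair of items. Almost none of these pairs are ever in memory together.

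We show that $O(k\log(k/\epsilon))$ stored items nevertheless suffice for total variation error $\epsilon$ (Theorem 2). This is a hard cap. It does not depend on the length of the stream, the feature dimension, or the scale, spectrum or coherence of the kernel. We assume only that $L$ has rank at least $k$ and that the stream does not depend on the algorithm's random choices. The guarantee concerns the law of one sample, taken over all of those choices.

Reservoirs for disjoint parts of the data can be merged without any increase in size or error. As a special case, a weighted random spanning tree of a connected $n$-vertex graph can be sampled to error $\epsilon$ in one pass with $O(n\log(n/\epsilon))$ stored edges.

The main ingredient is a resampling step that preserves the $k$DPP exactly and, up to a negligible term, halves the transportation distance to it (Theorem 1). The step consults a weighted landmark set only to decide how many candidates to draw. A constant-factor approximation is therefore enough, and its error does not bias the result. We show that all the candidates needed for $O(\log(k/\epsilon))$ steps fit in a second reservoir of the same size as the first. Finally, Theorem 3 shows that for fixed $k\ge 2$ the dependence on $\epsilon$ is optimal up to a factor $\log\log(1/\epsilon)$.

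## 2 Background

We first recall DPPs and the larger class of distributions used in our proofs. We then define the streaming model and review earlier samplers.

### 2.1 Determinantal Point Processes

For a positive semidefinite $N\times N$ matrix $L$, the DPP and the $k$DPP (Kulesza and Taskar, 2011) are

$$\mathcal P_L(A)=\frac{\det(L_A)}{\det(L+I)},\qquad \mathcal P^k_L(A)=\frac{\det(L_A)}{\sum_{|B|=k}\det(L_B)}\quad(|A|=k).$$

More generally, let $g(z)=\sum_{|A|=k}\omega(A)z^A$ be a nonzero polynomial with $\omega\ge0$, where $z^A=\prod_{a\in A}z_a$. For $z\ge0$ with $g(z)>0$, put

$$\mu_z(A)=\omega(A)z^A/g(z).$$

Our target is $\mu=\mu_{\mathbf 1}$, where $\mathbf 1$ is the all-ones vector. Its marginals $p_a=\mu(a\in A)$ sum to $k$.

The polynomial $g$ is *stable* if it has no zero whose coordinates all lie in the open upper half-plane. In that case $\mu$ is called *homogeneous strongly Rayleigh*. Every $k$DPP has this property (Borcea et al., 2009; see also Anari et al., 2016). Stability is preserved by positive scaling of the variables, and by differentiating or setting a variable to zero when the result is nonzero. From now on $g$ is stable.

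### 2.2 The Streaming Model

Items $1,2,\dots,N$ arrive in order, and $N$ need not be known. An algorithm may evaluate $L_{ab}$ only while it holds both $a$ and $b$. A discarded item cannot be recovered. Running times count real operations, including exponentials, logarithms and uniform random numbers.

The first $t$ items are described by a polynomial $g_t(z_1,\dots,z_t)$. Put $g_N=g$. Let $g_{t-1}=g_t|_{z_t=0}$ if this is nonzero, and otherwise define $g_{t-1}$ by $g_t=z_tg_{t-1}$. Each $g_t$ is stable and homogeneous of degree at most $k$.

For a $k$DPP, with $r_t=\min\{k,\operatorname{rank}L_{\{1,\dots,t\}}\}$,

$$g_t(z)\ \propto\sum_{A\subseteq\{1,\dots,t\},\ |A|=r_t}\det(L_A)\,z^A. \tag{1}$$

This follows by backward induction. The step is immediate if $r_t=r_{t-1}$. If $r_t>r_{t-1}$, every nonzero term consists of item $t$ and a basis of the span of the earlier feature vectors. Adding item $t$ multiplies the determinant of each such basis by the same squared distance.

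For a general strongly Rayleigh distribution, we assume an oracle for the coefficients of $g_t$ on sets of held items, up to a factor depending on $t$. If the first $k$ items have positive weight, an oracle for $\omega$ suffices.

### 2.3 Earlier Samplers

Dereziński (2019) and Dereziński, Calandriello and Valko (2019) remove the bias of an approximate kernel by drawing an intermediate Poisson sample and applying rejection. Calandriello et al. (2020) can avoid examining many of the items. These methods assume random access to the data. For a projection DPP with exactly known kernel, $O(k\log k)$ independent proposals suffice in expectation (Dereziński, Clarkson, Mahoney and Warmuth, 2019; Barthelmé et al., 2023).

The closest work is that of Anari, Liu and Vuong (2022), which builds on Anari and Dereziński (2020). Given overestimates of the marginals of a strongly Rayleigh distribution that sum to $O(k)$, they repeatedly add $O(k)$ random candidates to the current set and resample from the union. They prove that $\mathrm{polylog}(N)$ rounds suffice. Our step follows this add-and-resample pattern. Its adaptive choice of candidates and its analysis are different, and they are what reduce the total to a single logarithm with no dependence on $N$.

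Work on streaming and distributed data has treated related objectives, including adaptive sampling (Mahabadi et al., 2020) and determinant maximization (Indyk et al., 2020). Those guarantees do not give small total variation distance to a $k$DPP. Our reservoir is the resparsification scheme of Kyng et al. (2017), with leverage scores replaced by marginals. Calandriello et al. (2017) use a related scheme to choose Nyström landmarks.

## 3 Reservoir Sampling for DPP/kDPP

The algorithm keeps two independent reservoirs. The first supplies weighted landmarks that approximate the whole stream up to a constant factor. The second supplies candidates. When the stream ends, we start from any feasible set of landmarks and repeatedly refresh it with candidates.

### 3.1 Preliminaries

We use the following facts about hyperbolic polynomials (Gårding, 1959). For $x\in\mathbb R^N$, the polynomial $t\mapsto g(t\mathbf 1-x)$ has $k$ real roots $\lambda_i(x)$, called the eigenvalues of $x$. The set $\Gamma=\{x:\lambda_{\min}(x)>0\}$ is an open convex cone containing the positive orthant. For every $x\in\Gamma$ and real $u$, the polynomial $t\mapsto g(tx-u)$ has only real roots.

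Write $x\preceq y$ if $y-x\in\overline\Gamma$. Coordinatewise inequality implies $\preceq$, and $x\preceq c\mathbf 1$ means $\lambda_{\max}(x)\le c$. Every $x\ge0$ with $g(x)>0$ lies in $\Gamma$. The unit vector $\delta_b$ has eigenvalues $p_b,0,\dots,0$. Put $\operatorname{tr}\exp(x)=\sum_ie^{\lambda_i(x)}$.

**Lemma 1.** *(Helton and Vinnikov, 2007; Lewis et al., 2005) For $x\in\Gamma$ and $u,v\in\mathbb R^N$, there are real symmetric $k\times k$ matrices $X,Y$ such that*

$$g(tx+\alpha u+\beta v)=g(x)\det(tI+\alpha X+\beta Y)\quad\text{for all }t,\alpha,\beta.$$

If $u\in\overline\Gamma$ then $X$ is positive semidefinite, since $g(tx+u)\neq0$ for $t>0$. The same holds for $v$ and $Y$. Using this lemma to transfer matrix inequalities to hyperbolic polynomials is an idea of Gurvits (2004).

For $x\in\Gamma$, define

$$\rho_a(x)=\partial_a\log g(x),\qquad K_{ab}(x)=-\partial_a\partial_b\log g(x).$$

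If $x\ge0$, then $x_a\rho_a(x)$ is the marginal of $a$ under $\mu_x$. In particular $\rho_a(\mathbf 1)=p_a$.

**Lemma 2.** *Let $x\in\Gamma$.*

*(a) $\rho_a(cx)=\rho_a(x)/c$ for $c>0$, and $\sum_ax_a\rho_a(x)=k$.*

*(b) For $u\succeq0$, the function $t\mapsto\rho_a(x+tu)$ is nonnegative, nonincreasing and convex on $t\ge0$. In particular $K_{ab}\ge0$.*

*(c) For $w\ge0$,*

$$\rho_a(x+w\delta_b)=\rho_a(x)-K_{ab}(x)\frac{w}{1+w\rho_b(x)},\qquad \rho_b(x+w\delta_b)=\frac{\rho_b(x)}{1+w\rho_b(x)}. \tag{2}$$

*(d) For $y\in\mathbb R^N$, $\alpha\in\mathbb R$ and $\beta\ge\alpha^2p_b/2$,*

$$\tfrac12\operatorname{tr}\exp(y+\alpha\delta_b)+\tfrac12\operatorname{tr}\exp(y-\alpha\delta_b)\le\operatorname{tr}\exp(y+\beta\delta_b).$$

*Proof.* Part (a) is homogeneity. Part (c) holds because $g$ is affine in each variable. For (b), Lemma 1 with $v=\delta_a$ gives $\rho_a(x+tu)=\operatorname{tr}((I+tX)^{-1}Y)$ with $X,Y$ positive semidefinite.

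For (d), apply Lemma 1 to $\mathbf 1,y,\delta_b$. The eigenvalues of $y+s\delta_b$ are those of $X+sY$, and $Y^2=p_bY$. For a random symmetric matrix $Z$, Lieb's concavity theorem gives $\mathbb E\operatorname{tr}\exp(X+Z)\le\operatorname{tr}\exp(X+\log\mathbb Ee^Z)$ (Tropp, 2012). Take $Z=\pm\alpha Y$ with a fair sign. In the semidefinite order, $\log\cosh(\alpha Y)$ is at most $\alpha^2Y^2/2$, which is at most $\beta Y$. □

Write $\rho^t_a=\partial_a\log g_t$. If $w\ge0$, $g_t(w)>0$, and $w'$ gives positive weights to the later items, then

$$\rho_a(w,w')\le\rho^t_a(w)\qquad(a\le t). \tag{3}$$

To see this, add the later items one at a time. If $g_{s-1}=g_s|_{z_s=0}$, use Lemma 2(b) for $g_s$. If $g_s=z_sg_{s-1}$, the logarithmic derivative does not change.

We measure the distance between $k$-sets by $|A\setminus B|$ and write $\mathcal W$ for the corresponding transportation distance between distributions. Thus $d_{TV}\le\mathcal W\le k$.

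**Lemma 3.** *If $h$ is a 1-Lipschitz function on $k$-sets, $z\ge0$ and $g(z)>0$, then $|\partial_a\mathbb E_{\mu_z}h|\le\rho_a(z)$.*

*Proof.* By continuity we may assume $z>0$. The derivative is $\operatorname{Cov}_{\mu_z}(h,1_{a\in A})/z_a$. It vanishes if the marginal of $a$ is 0 or 1. Otherwise it equals

$$\rho_a(z)\,(1-z_a\rho_a(z))\,\big(\mathbb E[h\mid a\in A]-\mathbb E[h\mid a\notin A]\big).$$

Homogeneous strongly Rayleigh measures have the stochastic covering property (Pemantle and Peres, 2014): these two conditional laws can be coupled so that the sets differ by one exchange. The last factor therefore has absolute value at most 1. □

### 3.2 Maintaining the landmarks

**Algorithm 1** Reservoir($\theta$)

```
Input: a stream of items and θ ≥ 1. Put η = 1/(36θ).
for t = 1, 2, ... do
    store item t with weight w_t = 1 and mark u_t ~ Uniform(0,1)
    while some stored b has w_b ρ^t_b(w) ≤ η (take the first) do
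        w_b ← 2 w_b
        if u_b > 1/w_b then set w_b ← 0 and discard b
Output: the stored items with their weights and marks
```

Call an iteration of the inner loop a *test*. Given the outcomes of all earlier tests, the mark of a stored item is uniform on $(0,1/w_b]$. A test therefore doubles or removes a weight with equal probability, and each item is tested at most twice in expectation.

Removing $b$ multiplies $g_t(w)$ by at least $1-\eta$, so $g_t(w)$ stays positive. When the inner loop ends, every stored item has marginal greater than $\eta$. The marginals sum to at most $k$, so **at most $36\theta k$ items remain**.

The next lemma plays the role of the matrix concentration argument of Kyng et al. (2017). For other concentration inequalities for hyperbolic polynomials, see Song and Zhang (2022).

**Lemma 4.** *Let $W\in\mathbb R^N$ consist of the current weights, with weight 1 for each item that has not yet arrived. With probability at least $1-2ke^{-\theta/4}$,*

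$$\tfrac12\mathbf 1\preceq W\preceq\tfrac32\mathbf 1 \tag{4}$$

*throughout the run. On this event, every discarded item $b$ has $u_b>12\theta p_b$.*

*Proof.* Stop the process when (4) first fails. Suppose that $b$ is tested before then, at weight $w$. By (3) and Lemma 2,

$$\eta\ge w\rho_b(W)\ge w\rho_b(\tfrac32\mathbf 1)=\tfrac23wp_b. \tag{5}$$

If $b$ is discarded, then $u_b>1/(2w)\ge p_b/(3\eta)=12\theta p_b$. This proves the last assertion.

Call $b$ *light* if $p_b\le3\eta/2$. By (5), only light items are tested, and they satisfy $p_bW_b\le3\eta$ up to and including the stopping time. Fix $\sigma\in\{\theta,-\theta\}$. Put $\phi_b(w)=\sigma w-2\theta^2p_bw^2$ for light items and $\phi_b(w)=\sigma w$ for the others. Define

$$\Phi=\operatorname{tr}\exp\Big(\sum_b\phi_b(W_b)\,\delta_b\Big).$$

A test at weight $w$ replaces $\phi_b(w)$ by $\alpha\pm\alpha$ with a fair sign, where $\alpha=\sigma w-4\theta^2p_bw^2$. By (5), $|\alpha|\le2\theta w$, and hence

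$$\alpha+\alpha^2p_b/2\le\phi_b(w). \tag{6}$$

By Lemma 2(d), the stopped process $\Phi$ is a nonnegative supermartingale. It starts at a value at most $ke^\sigma$.

Moreover $\phi_b(W_b)\ge(\sigma-\theta/6)W_b$ for all $b$, so $\Phi\ge\exp\lambda_{\max}((\sigma-\theta/6)W)$. If $\lambda_{\max}(W)>3/2$, then $\Phi\ge e^{5\theta/4}$ for $\sigma=\theta$. If $\lambda_{\min}(W)<1/2$, then $\Phi\ge e^{-7\theta/12}$ for $\sigma=-\theta$. The maximal inequality for nonnegative supermartingales bounds the probabilities of these events by $ke^{-\theta/4}$ and $ke^{-5\theta/12}$. □

### 3.3 Refreshing a sample

In this subsection all items are available. We fix a vector $d\ge0$ with

$$\tfrac16\mathbf 1\preceq d\preceq\tfrac12\mathbf 1. \tag{7}$$

It will be one third of the landmark weights. We ignore items with $p_b=0$, on which $g$ does not depend. For every other item $\rho_b>0$ on $\Gamma$, by Lemma 2(a,b). A set is *feasible* if $\omega(A)>0$.

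**Algorithm 2** Refresh($A,d,J$)

```
Input: a feasible set A, weights d, a number of sweeps J
give each a ∈ A an independent level j(a) ∈ {1,...,J},
    with Pr(j(a) = j) proportional to 2^(-j)
x ← 0
for j = 1, ..., J do                               (a sweep)
    for b = 1, ..., N do                           (a step)
        q ← 8 ρ_b(d)^(15/16) ρ_b(x + d)^(1/16)
        n ~ Poisson(q)
        m ← n + 1[b ∈ A and j(b) = j]
        x_b ← x_b + m/q
    x ← 2x
Output: a sample from μ_x
```

The current set is hidden among random candidates. The rate $q$ stays high for items that the candidates so far represent poorly, and it decays for the others. The small exponent $1/16$ keeps a change in one candidate from disturbing the later rates too much. Since $\rho_b(x+d)\le\rho_b(d)$, we always have

$$q\ge8\rho_b(x+d). \tag{8}$$

The output is well defined because $x$ is positive on $A$. Let $P$ denote the transition kernel of Algorithm 2.

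**Lemma 5.** *$\mu P=\mu$.*

*Proof.* Let $m=(m_{jb})$ be the array of counts. Each rate $q_{jb}$ is a function of the earlier counts. Let $\pi(m)$ be the probability of the array when $A$ is replaced by the empty set. Adding one to a Poisson($q$) variable multiplies its mass function at $i$ by $i/q$. Averaging over the levels gives

$$\Pr(m\mid A)=\pi(m)\prod_{a\in A}\sum_{j=1}^J\Pr(j(a)=j)\frac{m_{ja}}{q_{ja}}=c\,\pi(m)\,x^A,$$

where $x$ is the final vector and $c$ depends only on $J$ and $k$. If $A\sim\mu$, its conditional law given $m$ is therefore $\mu_x$. Resampling from this law preserves $\mu$. □

The sweeps make sense for a set $A$ of any size. The next three lemmas hold for any such set and any fixed levels.

**Lemma 6.** *Suppose a sweep starts at $x$ and reaches $x'$ just before the doubling. For every item $a$,*

$$\mathbb E\,\rho_a(x'+d/4)\le\rho_a(x+d),\qquad \mathbb E\,\rho_a(2x'+d)\le\tfrac12\rho_a(x+d). \tag{9}$$

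*Proof.* Let $x^{(b)}$ be the state after step $b$, and let $\mathbf 1_{>b}$ indicate the items after $b$. We show that

$$Z_b=\rho_a\big(x^{(b)}+d/4+\tfrac12\mathbf 1_{>b}\big)$$

is a supermartingale.

Put $y=x^{(b-1)}+d/4+\frac12\mathbf 1_{>b}$ and $r=\rho_b(y)$. Since $y\ge(x^{(b-1)}+d)/4$, inequality (8) gives $r\le q/2$. The increment $w=m/q$ is at least $w_0=n/q$, which satisfies $\mathbb Ew_0=1$ and $\mathbb Ew_0^2=1+1/q$. By the Cauchy–Schwarz inequality,

$$\mathbb E\frac{w}{1+wr}\ge\frac{(\mathbb Ew_0)^2}{\mathbb E[w_0(1+w_0r)]}=\frac1{1+r+r/q}\ge\frac{1/2}{1+r/2}.$$

By (2), the conditional mean of $Z_b=\rho_a(y+w\delta_b)$ is at most $\rho_a(y+\frac12\delta_b)=Z_{b-1}$.

Since $d\preceq\frac12\mathbf 1$, we have $Z_0\le\rho_a(x+d)$, which gives the first inequality. The second follows from $\rho_a(2x'+d)=\frac12\rho_a(x'+d/2)\le\frac12\rho_a(x'+d/4)$. □

The following estimate is the core of the argument. Changing $x_a$ changes all the later rates. We pay for this effect, step by step, with the expected decrease of $\rho_a(x+d)$.

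**Lemma 7.** *Let $h$ be 1-Lipschitz. At any position in the sweeps, let $V(x)$ be the expected value of $\mathbb E_{\mu_{x_{\rm final}+d}}h$ when the process continues from state $x\ge0$. Then*

$$|\partial_aV(x)|\le2\rho_a(x+d)\quad\text{for all }a.$$

*Proof.* We use backward induction, and also prove the stronger bound $|\partial_aV(x)|\le\rho_a(x+d)$ between sweeps. After the last sweep this is Lemma 3.

Assume that the stronger bound holds after a given sweep. Let $V_b$ be the function after step $b$ of that sweep, for $0\le b\le N$, and let $x'$ be the state just before the doubling. We claim that $|\partial_aV_b|\le G_{a,b}$, where

$$G_{a,b}(x)=\tfrac13\rho_a(x+d)+\mathbb E\big[\rho_a(x'+d/2)-\tfrac13\rho_a(x'+d)\ \big|\ x^{(b)}=x\big].$$

Since $\rho_a(x'+d/2)\le2\rho_a(x'+d)$ and $x'\ge x$,

$$G_{a,b}(x)\le2\rho_a(x+d). \tag{10}$$

For $b=N$ only the doubling remains, so

$$|\partial_aV_N(x)|\le2\rho_a(2x+d)=\rho_a(x+d/2)=G_{a,N}(x).$$

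Now assume the claim at $b$, for all $a$. Let $\iota\in\{0,1\}$ be the indicator added in step $b$. Treating $q$ as a free variable, define

$$F(x,q)=\mathbb E\,V_b(x+w\delta_b),\qquad w=(n+\iota)/q,\quad n\sim\text{Poisson}(q).$$

Then $V_{b-1}(x)=F(x,q(x))$. The function $V_b$ and its continuous gradient are bounded, and $q(x)$ is smooth and positive. We may therefore differentiate the Poisson series term by term:

$$\partial_aV_{b-1}(x)=\mathbb E\,\partial_aV_b(x+w\delta_b)+(\partial_a\log q)\;q\,\partial_qF, \tag{11}$$

$$q\,\partial_qF=q\,\mathbb E\big[V_b(x+(w+\tfrac1q)\delta_b)-V_b(x+w\delta_b)\big]-\mathbb E\big[w\,\partial_bV_b(x+w\delta_b)\big].$$

Write $r=\rho_b(x+d)$ and $K=K_{ab}(x+d)$, so that $\partial_a\log q=-K/(16r)$. By (10) and (2), $|\partial_bV_b(x+s\delta_b)|\le2r/(1+sr)$ for all $s\ge0$. Hence

$$|q\,\partial_qF|\le2r\,\mathbb E\frac{1+w}{1+wr}.$$

The Poisson identity $\mathbb E[nf(n)]=q\,\mathbb Ef(n+1)$ and the bound $r/q\le1/8$ give

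$$\mathbb E\frac{w}{1+wr}\ge\mathbb E\frac{n/q}{1+wr}=\mathbb E\frac1{1+wr+r/q}\ge\frac89\,\mathbb E\frac1{1+wr}.$$

By (2), the last term of (11) therefore has absolute value at most

$$\frac{17}{64}\,K\,\mathbb E\frac w{1+wr}\ \le\ \frac13\big(\rho_a(x+d)-\mathbb E\,\rho_a(x+w\delta_b+d)\big).$$

The first term of (11) has absolute value at most $\mathbb E\,G_{a,b}(x+w\delta_b)$. These two bounds add up to $G_{a,b-1}(x)$, which proves the claim.

It remains to recover the stronger bound at $b=0$. By Lemma 2(b),

$$\rho_a(x'+d/2)\le\tfrac13\rho_a(x'+d)+\tfrac23\rho_a(x'+d/4).$$

Together with Lemma 6, this gives

$$G_{a,0}(x)\le\tfrac13\rho_a(x+d)+\tfrac23\,\mathbb E\,\rho_a(x'+d/4)\le\rho_a(x+d).\qquad\square$$

We also need to know how many candidates of each kind are requested.

**Lemma 8.** *Let $Q_b$ be the sum of the rates $q$ used for item $b$ in one call of Algorithm 2. For every $J$,*

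$$\mathbb E\exp\Big(\frac{Q_b}{4800\,p_b}\Big)\le2.$$

*Proof.* Let $\xi_j\in[0,1]$ be the value of $(\rho_b(x+d)/\rho_b(d))^{1/16}$ at the start of sweep $j$. By (7), $\rho_b(d)\le6p_b$. Since $x$ only increases, $Q_b\le48p_b\sum_j\xi_j$.

By (9) and Jensen's inequality, the conditional mean of $\xi_{j+1}$ is at most $2^{-1/16}\xi_j\le0.96\,\xi_j$. For $\xi\in[0,1]$,

$$e^{\xi/100}(1+0.96\xi)\le(1+0.02\xi)(1+0.96\xi)\le1+\xi.$$

By backward induction, the conditional mean of $\exp(\sum_{i\ge j}\xi_i/100)$ at the start of sweep $j$ is at most $1+\xi_j$. Take $j=1$. □

**Theorem 1.** *Let $\m$ be homogeneous strongly Rayleigh of degree $k$, and let $d\ge0$ satisfy (7). For every distribution $\nu$ on feasible sets,*

$$\mathcal W(\nu P,\mu)\le\tfrac12\mathcal W(\nu,\mu)+2k^22^{-J}.$$

*Consequently $d_{TV}(\nu P^R,\mu)\le k2^{-R}+4k^22^{-J}$.*

*Proof.* Let $h$ be 1-Lipschitz. For a set $B$ of any size, let $H(B)$ be the expectation of $\mathbb E_{\mu_{x+d}}h$ after the sweeps are run with $B$.

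Compare $B$ with $B\cup\{a\}$, where $a\notin B$, using the same levels on $B$. The two processes follow the same rules except at one step, where the second adds a further $1/q$ to $x_a$. By Lemma 7 and (8), this changes the expected final value by at most $2\rho_a(x+d)/q\le1/4$. An exchange is one deletion and one insertion, so $H$ is $\frac12$-Lipschitz on $k$-sets.

Next we remove $d$ from the final distribution. Pointwise, $\mu_{x+d}\ge\frac{g(x)}{g(x+d)}\mu_x$. Since $t\mapsto g(x+td)$ is convex on $t\ge0$,

$$d_{TV}(\mu_x,\mu_{x+d})\le1-\frac{g(x)}{g(x+d)}\le\sum_bd_b\rho_b(x+d).$$

By (9), the right side has expectation at most $2^{-J}\sum_bd_b\rho_b(d)=k2^{-J}$. The oscillation of $h$ is at most $k$, so $|Ph-H|\le k^22^{-J}$ on feasible sets.

Lemma 5 now gives

$$|\mathbb E_{\nu P}h-\mathbb E_\mu h|\le|\mathbb E_\nu H-\mathbb E_\mu H|+2k^22^{-J}\le\tfrac12\mathcal W(\nu,\mu)+2k^22^{-J}.$$

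Kantorovich duality proves the first assertion, and iteration proves the second. □

### 3.4 One-pass bounds for kDPPs

Algorithm 2 visits every item, but an item with count zero has no effect. It is therefore enough to have stored the items that receive a nonzero count. For $0<\epsilon\le1/2$ and a sufficiently large absolute constant $C$, put

$$R=\lceil\log_2(4k/\epsilon)\rceil,\qquad J=\lceil\log_2(16k^2/\epsilon)\rceil,\qquad\theta=C\log(k/\epsilon).$$

**Algorithm 3** One-pass sampling

```
run two independent copies of Reservoir(θ) on the stream
d ← one third of the final weights of copy 1
A ← any feasible set of items stored by copy 1
for each item b stored by copy 2, with mark u_b, do
    create a unit-rate Poisson process on (0,∞)
    whose first point is -log(1 - u_b)
repeat R times
    A ← Refresh(A, d, J), where a Poisson(q) count for item b is
        the number of points in the next unused interval of
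        length q of its process, or 0 if copy 2 discarded b
Output: A
```

**Theorem 2.** *Let $L$ be positive semidefinite of rank at least $k$, let the items arrive in any fixed order, and let $0<\epsilon\le1/2$. Algorithm 3 never holds more than $M=O(k\log(k/\epsilon))$ items, and the law of its output satisfies*

$$d_{TV}\big(\mathrm{Law}(A),\mathcal P_L^k\big)\le\epsilon.$$

*It uses $O(M)$ kernel evaluations and expected amortized $\mathrm{poly}(M)$ operations per arrival. The final stage takes expected $\mathrm{poly}(M)$ operations, and the working memory is $\mathrm{poly}(M)$ numbers.*

*The bounds on stored items and on the error hold for every homogeneous strongly Rayleigh distribution of degree $k$, given the oracle of Section 2.2.*

*Proof.* The reservoirs hold at most $72\theta k+1$ items, counting the one that has just arrived. The vectors $x,d$ and the set $A$ are supported on stored items. Every step with a nonzero count can therefore be computed from stored items.

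Consider an *ideal run* in which every item has a Poisson process, whether or not copy 2 kept it. The first point of the process is still $-\log(1-u_b)$. These processes are independent of one another and of copy 1.

Condition on an outcome of copy 1 for which (4) holds, so that $d$ satisfies (7). Each interval is chosen before its points are examined. The ideal run therefore performs $R$ steps of $P$. By Theorem 1, its output is within $\epsilon/2$ of $\mu$.

The actual and ideal runs agree unless the ideal run uncovers a point of an item that copy 2 discarded. Suppose that (4) holds for copy 2. By Lemma 4, all points of a discarded item $b$ then lie beyond $12\theta p_b$, since $-\log(1-u_b)\ge u_b$.

We bound the probability of uncovering a point that far out, without conditioning on copy 2. Let $U_b$ be the total length of the process of $b$ used by the ideal run. Applying Lemma 8 to each call in turn gives $\mathbb E\exp(U_b/(4800p_b))\le2^R$. Because the intervals are chosen before they are examined, the expected number of uncovered points beyond the thresholds is

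$$\sum_b\mathbb E(U_b-12\theta p_b)_+\le\sum_b4800\,p_b\,2^Re^{-\theta/400}=4800\,k\,2^Re^{-\theta/400}.$$

Here we used $s_+\le e^s$. Adding the failure probabilities of the two reservoirs, the total error is at most

$$\epsilon/2+4ke^{-\theta/4}+4800\,k\,2^Re^{-\theta/400},$$

which is at most $\epsilon$ when $C$ is large.

For a $k$DPP, we keep the kernel matrix $L_S$ of the stored set $S$. Since $g_t(w)>0$, we have $r_t=\min\{k,\operatorname{rank}L_S\}$. By (1), $g_t(z)$ is then proportional to a coefficient of the characteristic polynomial of $\operatorname{diag}(z_S)L_S$, and $\partial_bg_t(z)=g_t(z+\delta_b)-g_t(z)$. Each $\mu_x$ is a $k$DPP on at most $M$ items, which can be sampled in polynomial time (Kulesza and Taskar, 2011).

Finally, on the event (4) every rate is at most $48$. If a larger rate ever occurs, we may stop and return the current set without affecting the error bound. The stated costs follow. □

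**Corollary 1.** *Given the edges of a connected graph on $n\ge2$ vertices with positive weights, a spanning tree can be sampled in one pass with $O(n\log(n/\epsilon))$ stored edges. Its law is within $\epsilon$ of the law proportional to the product of the edge weights.*

*Proof.* Take $k=n-1$. Represent each edge by its signed incidence vector times the square root of its weight. The Gram determinant of $n-1$ edges is $n$ times the product of their weights if they form a tree, and zero otherwise. □

**Corollary 2.** *Suppose that the items of a $k$DPP are divided into parts, and each part builds its own two reservoirs. Merge them along any fixed binary tree, by taking unions and running the inner loop of Algorithm 1 with the polynomial (1) of the merged part. Every merged reservoir has at most $36\theta k$ items. The final stage of Algorithm 3, applied at the root, has error at most $\epsilon$.*

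*Proof.* The items stored for a part either have rank at least $k$ or span that part. This property passes to unions, so the polynomial of a merged part is positive at the merged weights.

Order all tests consistently with the tree, and let $W$ collect the current weights of all items. Any part is a prefix of some ordering of the items, so (3) applies to it. By continuity, (3) allows zero weights outside the part as long as $g(W)>0$, which holds under (4). Thus (5) holds at every test before the stopping time. The proofs of Lemma 4 and Theorem 2 are otherwise unchanged. □

### 3.5 One-pass bounds for DPPs

A DPP of variable size can be treated by adding artificial items, which need not be stored.

**Corollary 3.** *Suppose that $\mathcal P_L$ has expected size at most a known number $k\ge1$, and let $0<\epsilon\le1/2$. A set with law within $\epsilon$ of $\mathcal P_L$ can be sampled in one pass while holding $O(k\log(k/\epsilon))$ items. The expected amortized time per arrival and the expected time of the final stage are $\mathrm{poly}(k/\epsilon)$.*

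*Proof.* Let $n=\lceil4k^2/\epsilon\rceil$, and consider the $n$DPP with kernel $I_{2n}\oplus L$. Its restriction to the real items has law proportional to $\mathcal P_L(A)\,c_{|A|}$, where

$$1\ge c_j=\binom{2n}{n-j}\Big/\binom{2n}{n}\ge1-j^2/n.$$

This is $\mathcal P_L$ conditioned on an acceptance event. The size of a DPP sample is a sum of independent Bernoulli variables, so $\mathbb E|A|^2\le2k^2$. The event therefore has probability at least $1-\epsilon/2$. Hence the restriction is within $\epsilon/2$ of $\mathcal P_L$, and $\sum_{b\text{ real}}p_b\le2k$.

Run Algorithm 3 on this $n$DPP with accuracy $\epsilon/4$, so that $\theta=O(\log(k/\epsilon))$. Place the artificial items first and never test them. Omitting tests does not affect Lemma 4 or the error analysis.

It remains to count the real items stored. By (6), with $\sigma=\theta$, the stopped process $\exp(\sum_{b\text{ real}}p_b\phi_b(W_b))$ is also a supermartingale. It starts at a value at most $e^{2k\theta}$. Except with probability $e^{-\theta}$, we therefore have

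$$\sum_{b\text{ real}}p_bW_b\le\tfrac65(2k+1)\le4k$$

throughout. Marginals sum to $n$, so applying (3) to the artificial items and then using (4) gives

$$\sum_{b\text{ real}}w_b\rho_b^t(w)\le\sum_{b\text{ real}}W_b\rho_b(W)\le2\sum_{b\text{ real}}W_bp_b\le8k.$$

Each reservoir then keeps at most $8k/\eta$ real items after every update. We abort if this cap is exceeded. For large $C$, aborting adds at most $\epsilon/4$ to the error. □

## 4 Lower Bounds

Returning $k$ items requires holding $k$ items. We now show that for $k\ge2$ the capacity must also grow with the accuracy. This holds even if the algorithm has unlimited time and numerical memory, and may return the indices of discarded items.

**Theorem 3.** *Let $k\ge2$, $M\ge k-1$ and $n=M+1$. For every randomized one-pass algorithm that holds at most $M$ items between arrivals, there is a kernel $L$ on $n+1$ items for which the output has total variation distance at least*

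$$\frac{1}{(n+1)(2en^2)^{n}}$$

*from $\mathcal P_L^k$. Hence error $\epsilon$ on all inputs requires $M=\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ as $\epsilon\to0$.*

*Proof.* Let the first $n$ items be orthonormal. For $s\in\{0,1\}^n$, let the last item be a unit vector whose inner product with item $i$ is $s_i/\sqrt n$. Such a vector exists because $\tau=\sum_is_i/n\le1$.

A $k$-set of early items has determinant 1. The last item together with a $(k-1)$-set $S$ of early items has determinant $1-\sum_{i\in S}s_i/n$. The probability that the $k$DPP omits the last item is therefore

$$F(\tau)=\frac{\binom nk}{\binom{n+1}k-\binom{n-1}{k-2}\tau}=\frac{F(0)}{1-\beta\tau},$$

where $F(0)\ge1/(n+1)$ and $\beta=\frac{k(k-1)}{n(n+1)}\in[n^{-2},1)$.

Let $f(s)$ be the probability that the algorithm omits the last item. Its state before the last arrival does not depend on $s$. In each such state, some early item $i$ is no longer held, and the conditional law of the output does not depend on $s_i$. Consequently

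$$\sum_s(-1)^{n-\sum_is_i}f(s)=0.$$

The same alternating sum for $F$ is its $n$th finite difference with step $1/n$. For some $\xi\in[0,1]$ it equals

$$n^{-n}F^{(n)}(\xi)\ge n^{-n}\,n!\,\beta^nF(0)\ge\frac{(en^2)^{-n}}{n+1}.$$

The sum has $2^n$ terms, so for some $s$ the difference $|f(s)-F(\tau)|$ is at least the stated bound. □

The product $k\log(k/\epsilon)$ is also needed by any method that selects its output from candidates drawn independently in proportion to their marginals.

**Example 1.** *Take $k$ orthonormal vectors and repeat each $n$ times. A feasible set has one copy of each vector, and all marginals are equal. Keep each item independently with probability $M/(kn)$. As $n\to\infty$, the probability that the kept items contain a feasible set tends to $(1-e^{-M/k})^k$. For this to be at least $1-\epsilon$ with $\epsilon\le1/2$, we need $M=\Omega(k\log(k/\epsilon))$.*

## 5 Conclusion

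A $k$DPP with an arbitrary kernel can be sampled to total variation error $\epsilon$ from $O(k\log(k/\epsilon))$ items collected in one pass. The landmarks need only approximate the stream up to a constant factor, because they set the rates of a resampling step whose invariant distribution is exact.

The results are theoretical, and the constants have not been optimized. One run is guaranteed to give one sample, so several independent samples require independent runs. The memory bound is within a logarithmic factor of optimal in general, and within a doubly logarithmic factor for fixed $k\ge2$. Whether $O(k+\log(1/\epsilon))$ items suffice remains open. By Example 1, candidates drawn independently in proportion to their marginals cannot achieve it.
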